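# Exact Divergence Thresholds for Packetized Decentralized Federated Learning Over Erasure Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines when decentralized federated learning (D-FL) remains stable if each model is cut into $P$ packets that are erased independently. We treat smooth, strongly convex losses and memoryless aggregation rules with nonnegative weights and positive self-weights. For every connected network, every $P$ and every number $J$ of local aggregations, we identify an exponent $\lambda_P$ that gives the exact worst-case threshold. If local training contracts by a factor $\rho$ and $\rho e^{\lambda_P}<1$, then D-FL is stable on all such losses. If $\rho e^{\lambda_P}>1$ and local training is sufficiently long, it diverges almost surely on one explicit loss shared by all devices. For the unbiased rule that compensates for known packet error rates, we prove $\lambda_1<0<\lambda_2$ whenever these rates are positive, in fixed proportions, and small enough. Thus one packet per model is always stable, while two can diverge. For this rule we also treat least squares with a common incoherent Hessian, invertible aggregation matrices and any number of local iterations. As $P$ grows, the almost-sure threshold then coincides with the mean-square threshold, and only finitely many $J$ are stable.

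## I. Introduction

In D-FL, devices alternate local training with several rounds of averaging among neighbors. A model is too large for one wireless packet, so it is segmented, and packets that fail their error check are discarded. Li *et al.* [1] modeled this process and asked how many local aggregations a training round should contain. For unknown channels, they found a finite optimum. For known channels, they divided each weight by the delivery probability of its link, which makes aggregation unbiased, and concluded that further aggregations keep improving convergence. Their experiments also favor smaller packets.

A basic difficulty is that the bound in [1] assumes bounded gradients and bounded models. It therefore cannot tell whether training is stable. A variance calculation does not decide this either, since a product of random matrices can vanish almost surely while its second moment explodes. Segmentation adds a further obstacle, because local training couples coordinates that have experienced different erasures.

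This paper finds the exact stability thresholds. Its contributions are as follows.

- For memoryless nonnegative rules, we determine the worst-case almost-sure growth rate over smooth, strongly convex losses, for every network, $P$ and $J$. The upper bound always holds. The matching lower bound requires sufficiently long local training.
- We show that this rate is nondecreasing in $P$ and tends to a second-moment rate. Among unbiased rules, it is nonpositive for all $P$ exactly when the weights sum to one in every realization. For the compensated rule of [1] on sufficiently reliable lossy links, it is already positive at $P=2$.
- For least squares with a common incoherent Hessian and invertible aggregation matrices, we prove that the compensated rule with many packets diverges almost surely above its mean-square threshold. Below the threshold, we compute its limiting error.
- We derive the resulting limits on $J$. They show that knowing the channels does not make additional aggregations harmless.

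Section II reviews related work, and Section III gives the model. Section IV establishes the thresholds, Section V applies them to the choice of $J$, and Section VI concludes.

*Notation:* $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\|\cdot\|_{\rm op}$ is the operator norm. $\mathbf 1$ is the all-ones vector, and $\preceq$ is the semidefinite order. Inequalities, squares and square roots of vectors are entrywise.

## II. Related Work

Some studies of D-FL replace a lost packet with the receiver's own values [2], [4], or renormalize the surviving weights [3]. Model fragmentation with a separate gossip matrix for each fragment is studied in [5]. For unbiased compression of the iterates of gradient descent, [9] gives a sufficient condition for convergence in mean square. These works do not give necessary conditions for almost-sure stability.

Other studies analyze linear systems with random link failures. Our second-moment operator follows [6], and spectral-radius tests for mean-square stability appear in [7]. Mean-square instability can show itself through heavy tails rather than divergence [8]. The compensated weights form a directed polymer partition function, whose second moment counts the collisions of two random walks [12]. We use these classical calculations and claim no novelty for them.

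The gap between almost-sure and mean-square growth is known to close in high dimension for products of independent Gaussian matrices [10]. Volterra equations for generic least squares over finite horizons were developed in [11]. In our setting the Hessian is fixed, the only fresh randomness is the erasures, and time tends to infinity for a fixed model. Our worst-case loss borrows the familiar fact that many successive projections can turn a vector with little loss of length, as exploited in [13].

## III. System Model and Assumptions

### A. D-FL Model

There are $N\ge2$ equally weighted devices with losses $F_n$ on $\mathbb R^M$. The matrix $W^t\in\mathbb R^{M\times N}$ has the models $w_n^t$ after round $t$ as its columns. In round $t$, device $n$ takes $I$ stochastic gradient steps of size $\eta$ from $w_n^{t-1}$ and obtains $y_n^t$. The devices then perform $J$ local aggregations.

**Assumption 1.** Each $F_n$ is $L$-smooth and $\mu$-strongly convex, with $0<\mu<L$ and $0<\eta\le1/L$. The gradient errors have uniformly bounded second moments. Local training is independent of the erasures in the current and later rounds.

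We write $\rho=(1-\eta\mu)^I$. Gradients are not assumed to be bounded.

### B. Communication Model

The coordinates are divided into $P$ packets of equal length, and $\Pi_b$ is the projector onto packet $b$. In one aggregation, a memoryless rule multiplies the $N$ copies of a packet by a matrix $A$ determined by the erasures of that packet. Let $Z_{t,b}$ be the product of the $J$ matrices applied to packet $b$ in round $t$. Then

$$w_n^t=\sum_{b=1}^P\Pi_b\sum_{m=1}^N Z_{t,b}(n,m)\,y_m^t. \tag{1}$$

**Assumption 2.** The $Z_{t,b}$ are independent copies of a matrix $Z$ that takes finitely many values, has nonnegative entries and has a positive diagonal. The matrix $\mathbb EZ$ is irreducible.

Our main example is the *compensated rule* of [1]. Let $C=(c_{nm})$ be a symmetric stochastic matrix with positive diagonal whose links form a connected graph. Put

$$A(n,n)=c_{nn},\qquad A(n,m)=c_{nm}e_{nm}/q_{nm}\quad(n\ne m), \tag{2}$$

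where the $e_{nm}$ are independent Bernoulli variables with means $q_{nm}\in(0,1)$, drawn afresh for each packet and aggregation. Thus $\mathbb EZ=C^J$. The design in [1] is $C=\mathrm{Id}-\alpha\Lambda$, where $\Lambda$ is the graph Laplacian. Our assumptions cover it when $\alpha>0$ is below the reciprocal of the maximum degree.

Set $s_{nm}=c_{nm}^2(1-q_{nm})/q_{nm}$ for $n\neq m$ and $s_{nn}=0$. Let $s_->0$ be the smallest row or column sum of $(s_{nm})$, and let $s_+$ be its largest row sum. On symmetric $N\times N$ matrices, define

$$\mathcal C(S)=CSC,\qquad \mathcal V(S)=\operatorname{diag}\Big(\sum_m s_{nm}S_{mm}\Big)_n .$$

Independence gives $\mathbb E[ASA^\top]=(\mathcal C+\mathcal V)(S)$. Therefore

$$\mathcal N(S):=\mathbb E\big[(Z-C^J)S(Z-C^J)^\top\big]=\sum_{j=0}^{J-1}\mathcal C^{J-1-j}\,\mathcal V\,(\mathcal C+\mathcal V)^j(S). \tag{3}$$

All these maps and their adjoints preserve both positive semidefiniteness and entrywise nonnegativity.

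## IV. Convergence Analysis of Packetized D-FL

### A. Smooth, Strongly Convex Losses

**Definition 1.** For $a\in\mathbb R_+^N$, let

$$\Phi_t(a)=\Big(\frac1P\sum_{b=1}^P(Z_{t,b}a)^2\Big)^{1/2},\qquad \xi_t=\|\Phi_t\circ\dots\circ\Phi_1(\mathbf 1)\|_\infty .$$

The *packet exponent* is $\lambda_P=\lim_{t\to\infty}t^{-1}\ln\xi_t$.

The maps $\Phi_t$ are monotone and positively homogeneous, so $\ln\xi_t$ is subadditive. By Kingman's theorem [14], the limit exists almost surely and equals $\lim_t t^{-1}\mathbb E\ln\xi_t$. It depends only on $P$ and the law of $Z$.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(a) If $\rho e^{\lambda_P}<1$, there is $p\in(0,1]$ such that $\sup_t\mathbb E\|W^t\|^p<\infty$ for all losses and initial models. For any $\rho$, if all losses are minimized at $0$ and the gradients are exact, then almost surely*
$$\limsup_{t\to\infty} t^{-1}\ln\|W^t\|\le\ln\rho+\lambda_P .$$

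*(b) For each $\delta\in(0,1)$, there are a number $I_0=O(P^2e^{40/\delta})$ and a loss $F$ minimized at $0$, both independent of the network, the rule and $J$, with the following property. Suppose that $\eta(L-\mu)I\ge I_0$, and that all devices use $F$ with exact gradients and start from nonzero, entrywise nonnegative models. Then almost surely*
$$\liminf_{t\to\infty} t^{-1}\ln\|W^t\|\ge\ln\rho+\lambda_P-\delta .$$

*Proof:* See Appendix A.

The condition in (b) is compatible with every $\rho\in(0,1)$ when $L/\mu$ is large. Hence no condition on $\rho$ weaker than $\rho e^{\lambda_P}\le1$ guarantees stability on the whole class.

The proof has two parts. Concavity shows that a model is most vulnerable when its energy is spread evenly over the packets. We then construct a convex loss whose gradient steps restore this even spread while losing almost no length. This converts the variance added by erasures into growth of the model.

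To describe $\lambda_P$, let $g_J^-$ and $g_J^+$ be the minimum and maximum over $n$ of

$$g_J(n)=\sum_{j=0}^{J-1}(C^{2j})_{nn}.$$

This is the expected number of meetings, during their first $J$ positions, of two independent random walks started at $n$.

**Theorem 2.** *Let Assumption 2 hold.*

*(i) There are $\Theta>0$ and $a>0$ with $(\mathbb E(Za)^2)^{1/2}=\Theta a$. Moreover, $\lambda_1\le\lambda_2\le\cdots$ and $\lambda_P\to\ln\Theta$.*

*(ii) Suppose $\mathbb EZ\,\mathbf 1=\mathbf 1$. Then $\lambda_1\le0$. If $Z\mathbf 1=\mathbf 1$ almost surely, then $\lambda_P=0$ for all $P$. Otherwise $\Theta>1$.*

*(iii) For the compensated rule, $\lambda_1<0$, and*
$$1+s_-g_J^-\le\Theta^2\le(1-s_+g_J^+)^{-1}, \tag{4}$$
*where the upper bound requires $s_+g_J^+<1$. For fixed $P$, we have $Z\to0$ in probability and $\lambda_P\to-\infty$ as $J\to\infty$.*

*(iv) For the compensated rule, fix $C$, $J$ and $P\ge2$. Let $1-q_{nm}=\epsilon\, b_{nm}$ on every link, with fixed $b_{nm}>0$. Then $\lambda_P>0$ for all sufficiently small $\epsilon>0$, and*
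$$\lambda_P\ge\tfrac12(1-2/P)\,s_-g_J^--O(\epsilon^2).$$

*Proof:* See Appendix B.

An unsegmented model is therefore stable under every unbiased rule satisfying Assumption 2. Under the compensated rule, splitting it into two packets can destroy stability, even with identical data and exact gradients. In contrast, replacing lost packets with the receiver's own values, as in [2], gives $Z\mathbf 1=\mathbf 1$ and is stable for every $P$ and $J$. Uncompensated zero-filling gives $Z\mathbf 1\le\mathbf 1$ and is also stable, although biased. The instability comes from the compensation itself.

### B. Least Squares

We next show that divergence needs neither a specially designed loss nor long local training. Let

$$F_n(\omega)=\tfrac12(\omega-\omega_n)^\top H(\omega-\omega_n),$$

with exact gradients and $\eta<1/L$. Put $R=(\mathrm{Id}-\eta H)^I$, $\Omega=[\omega_1,\dots,\omega_N]$ and $\omega^*=\Omega\mathbf 1/N$. The locally trained models $Y^t=[y_1^t,\dots,y_N^t]$ satisfy

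$$Y^{t+1}=R\sum_b\Pi_bY^tZ_{t,b}^\top+(\mathrm{Id}-R)\Omega . \tag{5}$$

**Definition 2.** A sequence of Hessians indexed by $P$, with spectra in $[\mu,L]$, is *incoherent with spectral law $\nu$* if, for every fixed $k$,

$$\max_b\Big\|\Pi_bH^k\Pi_b-\Big(\int x^k\,d\nu\Big)\Pi_b\Big\|_{\rm op}=o(1),\qquad \max_{b\ne b'}\|\Pi_bH^k\Pi_{b'}\|_{\rm op}=o\big((\ln P)^{-1/2}\big).$$

This is the generic situation. If the eigenvectors are Haar distributed and the empirical spectra converge to $\nu$, concentration on the orthogonal group and a net argument give incoherence almost surely.

Let $m_k=\int(1-\eta x)^{Ik}\,d\nu(x)$. Define

$$\mathcal T=\sum_{k\ge1}m_{2k}\,\mathcal C^{J(k-1)}\mathcal N, \tag{6}$$

and let $\chi_J$ be its spectral radius.

**Theorem 3.** *Fix a compensated rule in which every realization of $A$ is invertible, and fix $J$, $I$ and $\eta<1/L$. Let the Hessians be incoherent with a spectral law that is not a point mass. The following hold for all sufficiently large $P$.*

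*(a) If $\chi_J<1$, then $\lim_t\mathbb E\|Y^t-\omega^*\mathbf 1^\top\|^2=\mathcal E(J)+o(\|\bar Y\|^2)$ as $P\to\infty$. Here $\bar Y$ solves $\bar Y=R\bar YC^J+(\mathrm{Id}-R)\Omega$, and*
$$\mathcal E(J)=\|\bar Y-\omega^*\mathbf 1^\top\|^2+\operatorname{tr}\big[\mathcal T(\mathrm{Id}-\mathcal T)^{-1}(\bar Y^\top\bar Y)\big]. \tag{7}$$

*(b) If $\chi_J>1$, then $\limsup_t t^{-1}\ln\|Y^t\|>0$ almost surely, for all but countably many initial matrices. If $\Omega=0$, the same holds with $\liminf$ for every nonzero initial matrix.*

*Proof:* See Appendix C.

For the design of [1], invertibility excludes only finitely many $\alpha$. Indeed, each of the finitely many determinants is a polynomial in $\alpha$ that equals $1$ at $\alpha=0$.

## V. Optimal Aggregation Schedule of D-FL

We now consider the choice of $J$ for the compensated rule. Theorems 1 and 2 give two conditions.

- If $s_+g_J^+<1-\rho^2$, training is stable for every $P$ and every loss in Assumption 1.
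- If $s_-g_J^->\rho^{-2}-1$, it diverges on some such loss once $P$ and $\eta(L-\mu)I$ are large enough.

When $\eta\mu I$ is small, both right-hand sides are approximately $2\eta\mu I$. Since $g_J^-\ge\max\{1,J/N\}$, only finitely many $J$ are safe for all $P$, and possibly none.

Suppose that $s_-\asymp s_+\asymp s$, that $\rho^2\ge1/2$, and that $x=(1-\rho^2)/s$ exceeds a large constant. For fixed edge weights, standard return-probability estimates give the following orders.

| Network | $g_J$ | Largest $J$ that is safe for all $P$ |
|---|---|---|
| Ring | $\sqrt J+J/N$ | $\min\{x^2,Nx\}$ |
| Square torus | $\ln(1+J)+J/N$ | $\min\{e^{\Theta(x)},Nx\}$ |
| Bounded-degree expander | $1+J/N$ | $Nx$ |

For least squares, put $\bar m=\sum_{k\ge1}m_{2k}$ and $G=\max_n\sum_{j\ge0}\big((C^{2j})_{nn}-1/N\big)$.

**Proposition 1.** *We have $\chi_J\ge\bar m\big((1+s_-/N)^J-1\big)$. Conversely, $\chi_J<1$ whenever $s_+\big(G+J(1+\bar m)/N\big)<1$. If $\chi_J<1$, the second term of (7) is at least $\bar mJs_-\|\omega^*\|^2$.*

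*Proof:* See Appendix D.

If $s_+G\le1/2$, $s_-\asymp s_+\asymp s$ and $\bar m\ge1$, the transition occurs at $J$ of order $N/(s\bar m)$. For small steps, $\bar m\sim(2\eta I)^{-1}\int x^{-1}d\nu$, so reducing the learning rate reduces the number of aggregations that can be afforded.

In the many-packet limit, the optimal schedule minimizes (7) over those $J\le N/(s_-\bar m)$ for which $\chi_J<1$. Very large $J$ does not help at fixed $P$ either: by Theorem 2(iii), aggregation then sends every model to zero.

## VI. Conclusion

This paper has determined the exact worst-case stability threshold of packetized D-FL, and its many-packet threshold for incoherent least squares. Unbiased aggregation suffices for stability with one packet per model, but not with two. Weights that sum to one in every realization suffice for any number of packets.

The results have limits. The converse in Theorem 1 needs a training length exponential in $1/\delta$. Theorem 3 gives no explicit bound on $P$. The critical cases and erasures that are correlated across rounds remain open.

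## Appendix

### A. Proof of Theorem 1

For $v\in\mathbb R_+^N$, put $\psi_Z(v)=(Z\sqrt v)^2$ and $\Psi(v)=P^{-1}\sum_b\psi_{Z_b}(v)$, where $Z_1,\dots,Z_P$ are independent copies of $Z$. Each coordinate of $\psi_Z$ is a nonnegative combination of the functions $\sqrt{v_mv_{m'}}$. It is therefore concave, nondecreasing and homogeneous.

**Lemma 1.** *Let $f:\mathbb R_+^N\to\mathbb R_+$ be concave and nondecreasing, and let $v^1,\dots,v^P\ge0$ have sum $v$. Then*
$$\mathbb Ef\Big(\sum_b\psi_{Z_b}(v^b)\Big)\le\mathbb Ef(\Psi(v)).$$

*Proof:* The left side is concave and symmetric in $(v^1,\dots,v^P)$. Averaging its argument over all permutations replaces every $v^b$ by $v/P$ and cannot decrease it. ∎

*Proof of (a):* Call a process *passive* if it follows (1), with $y_n^t$ chosen independently of current and future erasures and $\|y_n^t\|\le\rho\|w_n^{t-1}\|$.

Put $v^b_m=\|\Pi_by_m^t\|^2$. By the triangle inequality within each packet, the vector $(\|w_n^t\|^2)_n$ is at most $\sum_b\psi_{Z_{t,b}}(v^b)$.

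For $p\in(0,1]$, define $f_0(v)=(\sum_nv_n)^{p/2}$ and $f_{k+1}(v)=\mathbb Ef_k(\rho^2\Psi(v))$. Each $f_k$ is concave and nondecreasing. Applying Lemma 1 backward from round $t$ gives, for every passive process,

$$\mathbb E\|W^t\|^p\le f_t\big((\|w_n^0\|^2)_n\big)\le N^{p/2}\rho^{pt}\|W^0\|^p\,\mathbb E\xi_t^p. \tag{8}$$

Given $\delta>0$, choose $T$ with $\mathbb E\ln\xi_T\le T(\lambda_P+\delta/2)$. Since $\ln\xi_T$ is bounded, $\mathbb E\xi_T^p\le e^{pT(\lambda_P+\delta)}$ for small $p$. Submultiplicativity and independence now yield

$$\mathbb E\xi_t^p=O\big(e^{pt(\lambda_P+\delta)}\big). \tag{9}$$

An exact gradient step is a $(1-\eta\mu)$-contraction. Hence D-FL is passive when the gradients are exact and all minimizers are $0$. The almost-sure bound follows from (8), (9), Markov's inequality and the Borel–Cantelli lemma.

In general, $\|y_n^t\|\le\rho\|w_n^{t-1}\|+d_n^t$. Here $d_n^t$ is $\eta I\|\nabla F_n(0)\|$ plus $\eta$ times the sum of the norms of the gradient errors, so its mean is uniformly bounded. Split $y_n^t$ into parallel vectors $y_n'$ and $y_n''$ of norms at most $\rho\|w_n^{t-1}\|$ and $d_n^t$.

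We construct a decomposition $W^t=\sum_{s=0}^tW^{t,s}$, starting with $W^{0,0}=W^0$. In round $t$, divide $y_n'$ among the components $s<t$ in proportion to $\|w_n^{t-1,s}\|$. Assign $y_n''$ to the new component $s=t$, and apply (1) to each component.

Since $\|w_n^{t-1}\|\le\sum_s\|w_n^{t-1,s}\|$, every component is passive after its creation. Also, $\mathbb E\|W^{s,s}\|^p$ is uniformly bounded. Subadditivity of the $p$th power gives

$$\mathbb E\|W^t\|^p=O\Big(\sum_{s\le t}(\rho e^{\lambda_P+\delta})^{p(t-s)}\Big),$$

which is bounded for small $\delta$. ∎

Let $u=\mathbf 1/\sqrt M$, so that $\|\Pi_bu\|^2=1/P$.

**Lemma 2.** *For $\delta\in(0,1)$, put $\theta_*=\delta/(4P)$. There are a loss $F$ satisfying Assumption 1 and minimized at $0$, and a number $I_0=O(P^2e^{40/\delta})$, with the following property. If $\eta(L-\mu)I\ge I_0$, then $I$ gradient steps map every nonzero $w\ge0$ to a vector $y\ge0$ with*
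$$\|y\|\ge\rho e^{-\delta/2}\|w\|,\qquad \big\|y-\|y\|u\big\|\le\theta_*\|y\|.$$

*Proof:* For $0\le\phi\le\pi/2$, let $K_\phi$ be the convex cone of vectors making an angle of at most $\phi$ with $u$. Set $\beta=8\pi/\delta$, and choose $c$ so that $ce^{\beta\phi}$ is a probability density on $[0,\pi/2]$. Define

$$h(w)=\frac12\int_0^{\pi/2}\operatorname{dist}(w,K_\phi)^2\,ce^{\beta\phi}\,d\phi,\qquad F(w)=\frac\mu2\|w\|^2+(L-\mu)h(w).$$

The function $h$ is convex and $1$-smooth, so $F$ satisfies Assumption 1. A gradient step is $(1-\eta\mu)$ times the homogeneous map

$$w\mapsto w-\gamma\nabla h(w),\qquad \gamma=\frac{\eta(L-\mu)}{1-\eta\mu}\in(0,1].$$

It suffices to study this map. Its value is a convex combination of $w$ and the projections of $w$ onto the cones. For $w\ge0$, it is therefore a nonnegative combination of $w$ and $u$. Nonnegativity is preserved, and the angle to $u$ does not increase.

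Let $w$ have length $r$ and angle $\theta<\pi/2$ to $u$. Then $h(w)=r^2g(\theta)$, where

$$g(\theta)=\frac c2\int_0^\theta\sin^2(\theta-\phi)\,e^{\beta\phi}\,d\phi .$$

Differentiating directly gives $g'\le1/2$. Differentiating after the substitution $x=\theta-\phi$ gives

$$g'=\beta g+\tfrac c2\sin^2\theta .$$

In particular, $2g\le1/\beta\le1/2$.

The image of $w$ has radial component $r(1-2\gamma g)$ and tangential component $-r\gamma g'$. Its angle $\theta'$ thus satisfies $\tan(\theta-\theta')\in[\gamma g',1]$. With $r'$ denoting its length, we obtain

$$\theta-\theta'\ge\frac{\gamma g'}2,\qquad \ln\frac{r'}r\ge-4\gamma g\ge-\frac8\beta(\theta-\theta').$$

Over any number of steps, the logarithm of the length falls by at most $4\pi/\beta=\delta/2$. While $\theta>\theta_*$, each step reduces the angle by at least $\gamma c\sin^2\theta_*/4$. Hence $I_0=2\pi/(c\sin^2\theta_*)$ suffices, and this has the stated order. ∎

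*Proof of (b):* Use the loss of Lemma 2. All models remain nonnegative and nonzero. Write $y_m^t=a_mu+d_m$, where $a_m=\|y_m^t\|$ and $\|d_m\|\le\theta_*a_m$.

In (1), the terms $a_mu$ contribute a vector of norm $\Phi_t(a)_n$. The terms $d_m$ contribute norm at most

$$\theta_*\sum_b(Z_{t,b}a)_n\le P\theta_*\,\Phi_t(a)_n .$$

Since $1-P\theta_*\ge e^{-\delta/2}$, it follows that

$$(\|w_n^t\|)_n\ge\rho e^{-\delta}\,\Phi_t\big((\|w_n^{t-1}\|)_n\big).$$

Iterating gives $\|W^t\|\ge(\rho e^{-\delta})^t\,\xi_t\min_n\|w_n^0\|$. ∎

### B. Proof of Theorem 2

*(i)* Apply Lemma 1 with $P+1$ packets, giving the first $P$ packets equal energy and the last none. The iteration used for (8) shows that $\mathbb E\xi_t^p$ for $P$ packets is at most $N^{p/2}$ times its value for $P+1$ packets. Jensen's inequality and (9) give $\lambda_P\le\lambda_{P+1}$.

Brouwer's theorem on the simplex provides $a\ge0$ and $\Theta>0$ satisfying the eigenvector equation. Since $\Theta a\ge(\mathbb EZ)a$, irreducibility gives $a>0$.

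Concavity and monotonicity of $\mathbb E\psi_Z$ imply inductively that

$$\mathbb E\big(\Phi_t\circ\dots\circ\Phi_1(a)\big)^2\le\Theta^{2t}a^2 .$$

Hence $\lambda_P\le\ln\Theta$. Conversely, monotonicity and homogeneity give

$$\lambda_P\ge\mathbb E\ln\min_n\big(\Phi_1(a)_n/a_n\big).$$

This tends to $\ln\Theta$ by the law of large numbers and bounded convergence.

*(ii)* For $P=1$, we have $\mathbb E\xi_t\le N$, so $\lambda_1\le0$. If $Z\mathbf 1=\mathbf 1$ almost surely, then $\xi_t=1$.

Let $\pi>0$ be the stationary distribution of $\mathbb EZ$. Then $\Theta\,\pi^\top a\ge\pi^\top(\mathbb EZ)a=\pi^\top a$. Equality forces $Za=a$ almost surely. In that case $a$ is a multiple of $\mathbf 1$, by irreducibility.

*(iii)* For nonzero $x\ge0$, the ratio $\mathbf 1^\top Ax/\mathbf 1^\top x$ is uniformly bounded, has mean $1$, and has variance at least $s_-/N$. Its square root therefore has mean at most some $\kappa<1$ independent of $x$. Consequently,

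$$\mathbb E(\mathbf 1^\top Z\mathbf 1)^{1/2}\le\sqrt N\kappa^J .$$

This proves $Z\to0$ in probability and $\lambda_P\le\mathbb E\ln\xi_1\le2\ln(P\sqrt N\kappa^J)$. Applied to $tJ$ aggregations, it also gives $\lambda_1\le2J\ln\kappa<0$.

Let $v_j(n)=\big((\mathcal C+\mathcal V)^j(\mathbf 1\mathbf 1^\top)\big)_{nn}\ge1$. By (3),

$$v_J(n)=1+\sum_{j<J}\sum_{l,m}(C^j)_{nl}^2\,s_{lm}\,v_{J-1-j}(m).$$

Thus $v_J(n)\ge1+s_-g_J^-$. Also, $v^*=\max_{j\le J,\,n}v_j(n)$ satisfies $v^*\le1+s_+g_J^+v^*$. Evaluating the eigenvector equation at the smallest and largest coordinates of $a$ gives $\min_nv_J(n)\le\Theta^2\le\max_nv_J(n)$. This proves (4).

*(iv)* The function $x\mapsto\ln\Phi_t(e^x)_n$ is convex, being half the logarithm of a sum of exponentials. Its gradient at $0$ is a probability vector that is independent of earlier rounds. Bounding the function below by its tangent at $0$, taking expectations and iterating gives

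$$\lambda_P\ge\min_n\mathbb E\ln\Phi_1(\mathbf 1)_n. \tag{10}$$

Each expectation in (10) is smooth in $\epsilon$ near $0$ and vanishes at $0$. Fix $n$. At $\epsilon=0$, erasing only the link $(l,m)$ in aggregation $J-j$ changes $(Z\mathbf 1)_n$ from $1$ to $1-x$, where $x=(C^j)_{nl}c_{lm}\in[0,1]$.

This erasure can occur in any of the $P$ packets. When nothing is erased, compensating this use of the link raises $(Z\mathbf 1)_n$ by $\epsilon b_{lm}x+O(\epsilon^2)$. Therefore

$$2\,\mathbb E\ln\Phi_1(\mathbf 1)_n=\epsilon\sum_{j<J}\sum_{l\ne m}b_{lm}\,\varphi\big((C^j)_{nl}c_{lm}\big)+O(\epsilon^2),$$

where

$$\varphi(x)=2x+P\ln\Big(1-\frac{2x-x^2}P\Big).$$

For $P\ge2$ and $0<x\le1$, we claim that $\varphi(x)>(1-2/P)x^2$. Both sides vanish at $0$, and the derivative of their difference is

$$\frac{4x}P\left(1-\frac{(1-x)(1-x/2)}{1-(2x-x^2)/P}\right).$$

This is positive, because the numerator of the fraction is $1-\frac32x+\frac12x^2$ and its denominator is at least $1-x+\frac12x^2$.

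The terms with $j=0$ and $l=n$ therefore make the coefficient of $\epsilon$ strictly positive. The quantitative bound follows from $s_{lm}=\epsilon b_{lm}c_{lm}^2+O(\epsilon^2)$. ∎

### C. Proof of Theorem 3

Write $\bar C=C^J$ and $D_{t,b}=Z_{t,b}-\bar C$. Let $X_t$ follow (5) with $\Omega=0$, with time starting at $0$. Unrolling gives

$$X_t=R^tX_0\bar C^t+\sum_{s<t}\sum_bR^{t-s}\Pi_bX_sD_{s,b}^\top\bar C^{t-s-1}. \tag{11}$$

All cross second moments between the terms vanish.

*Proof of (a):* Put $\delta_k=\max_b\|\Pi_bR^{2k}\Pi_b-m_{2k}\Pi_b\|_{\rm op}$. Then $\delta_k\le\rho^{2k}$, and $\delta_k\to0$ as $P\to\infty$. By (11), $S_t=\mathbb EX_t^\top X_t$ satisfies

$$S_t\preceq\rho^{2t}\|X_0\|^2\,\mathrm{Id}+\sum_{k=1}^t(m_{2k}+\delta_k)\,\mathcal C^{J(k-1)}\mathcal N(S_{t-k}).$$

For some $z\in(\rho^2,1)$ and all large $P$, the positive map $\sum_kz^{-k}(m_{2k}+\delta_k)\mathcal C^{J(k-1)}\mathcal N$ has spectral radius below $1$. Multiplying the inequality by $z^{-t}$ and summing shows that $\sum_tz^{-t}S_t$ is finite.

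The homogeneous recursion thus decays exponentially in mean square. The backward iterates of (5) are then Cauchy in $L^2$, so the first and second moments of $Y^t$ converge. The limiting mean is $\bar Y$. The same expansion shows that $S=\lim_t\mathbb E(Y^t)^\top Y^t$ satisfies

$$S=\bar Y^\top\bar Y+\mathcal T(S)+O\Big(\|S\|\sum_k\delta_k\Big).$$

Inverting $\mathrm{Id}-\mathcal T$ gives (7). ∎

*Proof of (b):* The singular values of all realizations of $Z$ lie in some interval $[a_-,a_+]$ with $a_->0$. Since $R\succeq(1-\eta L)^I\,\mathrm{Id}$, one round multiplies $\|X_t\|$ by a factor in some interval $[\kappa_-,\kappa_+]\subset(0,\infty)$ independent of $P$. We show that a block of $K$ rounds enlarges every initial matrix with high probability.

*Step 1: A positive definite eigenvector.* Choose $z>1$ and $K_0>N$ such that

$$\sum_{k=1}^{K_0}z^{-k}m_{2k}\,\mathcal C^{J(k-1)}\mathcal N$$

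has spectral radius $\varrho>1$.

A linear map preserving a closed, convex, pointed cone with nonempty interior has an eigenvector in that cone for its spectral radius [15]. Apply this to the adjoint map and the cone of positive semidefinite matrices with nonnegative entries. We obtain $U\ne0$ with

$$\varrho U=\sum_{k=1}^{K_0}U_k,\qquad U_k=z^{-k}m_{2k}\,\mathcal N^*\mathcal C^{J(k-1)}(U)\succeq0 .$$

The matrix $U'=\mathcal C^{J(K_0-1)}(U)$ has positive entries. By (3), $\mathcal N^*(U')\succeq\mathcal V^*\mathcal C^{J-1}(U')$. The latter is diagonal with positive entries because $s_->0$. Hence $U$ is positive definite.

*Step 2: Heavy and light packets.* Fix $K\ge K_0$, $\tau>0$ and $X_0$ with $\|X_0\|=1$. Call packet $b$ *heavy* if $\|\Pi_bR^kX_0\|\ge\tau$ for some $0\le k\le K$, and *light* otherwise. There are at most $(K+1)/\tau^2$ heavy packets. Let $\Pi_H$ and $\Pi_L$ be the corresponding projectors.

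Below, $o(1)$ refers to $P\to\infty$ with $K$ and $\tau$ fixed, uniformly in $X_0$ and in the erasures. Constants $c_i>0$ are independent of $K$, $\tau$ and $P$. Constants $C_K$ may depend on $K$, but not on $\tau$ or $P$.

Incoherence gives, for $k\le2K$ and light $b$,

$$\|\Pi_HR^k\Pi_H-m_k\Pi_H\|_{\rm op}=o(1),\qquad\|\Pi_HR^k\Pi_b\|_{\rm op}=o(1). \tag{12}$$

For every matrix $V$, it follows that

$$\|\Pi_LR\Pi_HV\|^2=(m_2-m_1^2+o(1))\|\Pi_HV\|^2 .$$

Here $m_2>m_1^2$ because $\nu$ is not a point mass. For large $P$, every erasure pattern therefore satisfies

$$\|\Pi_LX_1\|\ge\tfrac12a_-\sqrt{m_2-m_1^2}\,\|\Pi_HX_0\|-a_+\|\Pi_LX_0\|.$$

Consequently,

$$\|\Pi_LX_0\|^2+\|\Pi_LX_1\|^2\ge c_1. \tag{13}$$

*Step 3: Conditional growth.* Let $\mathbb E'$ denote expectation conditional on all erasures of heavy packets. In this step, put $S_t=\mathbb E'[X_t^\top\Pi_LX_t]$.

Let $\Gamma_t$ be the map of round $t$ with $Z_{t,b}$ replaced by $\bar C$ on the light packets. With $\Delta_{s,b}=\Pi_bX_sD_{s,b}^\top$, we have

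$$X_t=\Gamma_{t-1}\cdots\Gamma_0X_0+\sum_{s<t}\ \sum_{b\text{ light}}\Gamma_{t-1}\cdots\Gamma_{s+1}(R\Delta_{s,b}).$$

The cross second moments of these terms vanish under $\mathbb E'$.

Each $\Gamma_j$ differs from the mean map only through the heavy rows of its argument. Put $k=t-s$. By (12), the light part of the term indexed by $(s,b)$ differs from $R^k\Delta_{s,b}\bar C^{k-1}$ by $o(1)\|\Delta_{s,b}\|$ in norm. Moreover,

$$\Delta_{s,b}^\top R^{2k}\Delta_{s,b}=m_{2k}\Delta_{s,b}^\top\Delta_{s,b}+o(1)\|\Delta_{s,b}\|^2,\qquad\sum_b\|\Delta_{s,b}\|^2\le C_K .$$

Hence, for $1\le t\le K$,

$$S_t\succeq\sum_{k=1}^tm_{2k}\,\mathcal C^{J(k-1)}\mathcal N(S_{t-k})-o(1)\,\mathrm{Id}. \tag{14}$$

Set $\hat S_t=z^{-t}S_t$, with $\hat S_t=0$ for $t<0$. Using the trace inner product, define

$$Q_t=\sum_{j=0}^{K_0-1}\Big\langle\sum_{k>j}U_k,\ \hat S_{t-j}\Big\rangle .$$

Pairing (14) with $U$ gives

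$$Q_t-Q_{t-1}=\varrho\langle U,\hat S_t\rangle-\sum_{k=1}^{K_0}\langle U_k,\hat S_{t-k}\rangle\ge-o(1).$$

By (13) and Step 1, $\max\{Q_0,Q_1\}\ge c_2$. Also, $\|X_{K-j}\|\le\kappa_-^{-j}\|X_K\|$ implies $Q_K\le c_3z^{-K}\mathbb E'\|X_K\|^2$. For large $P$, we conclude that

$$\mathbb E'\|X_K\|^2\ge c_4z^K . \tag{15}$$

*Step 4: Concentration.* Let $d_s=\max_{b\text{ light}}\|\Pi_bX_s\|$. Multiply (11), at time $s$, by a light projector $\Pi_b$. The first term has norm at most $\tau$. The terms from packet $b$ itself have total norm at most $C_K\sum_{j<s}d_j$.

For each $j<s$, the terms from packets $b'\ne b$ are independent and centered given $X_j$. Their norms have bounds whose squares sum to $o(1/\ln P)$, by incoherence.

For independent centered vectors whose norm bounds have squared sum $\sigma^2$, the bounded-differences inequality [16] shows that their sum exceeds $\sigma(1+x)$ in norm with probability at most $e^{-x^2/2}$. A union bound over $b$ shows that the largest of these sums is $o(1)$ in $L^2$. Induction on $s$ gives

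$$\mathbb Ed_s^2\le C_K\tau^2+o(1). \tag{16}$$

Now resample one light matrix $Z_{s,b}$. This changes $X_K$ by $B_s\Delta$, where $\Delta$ is supported on packet $b$ and $\|\Delta\|\le2a_+\|\Pi_bX_s\|$. The linear map $B_s$ applies $R$ and the later rounds. It has norm at most $C_K$ and does not depend on $b$. The change in $\|X_K\|^2$ is therefore at most

$$C_K\|\Pi_bX_s\|\big(\|\Pi_bB_s^*X_K\|+\|\Pi_bX_s\|\big).$$

The squares of these bounds sum, over light $b$, to at most $C_Kd_s^2$.

The Efron–Stein inequality [16] bounds a variance by half the sum of the expected squared changes under resampling. With (16), it gives

$$\mathbb E\operatorname{Var}'(\|X_K\|^2)\le C_K\tau^2+o(1).$$

Chebyshev's inequality and (15) now yield

$$\Pr\big(\|X_K\|^2<c_4z^K/2\big)\le C_K\tau^2+o(1).$$

*Step 5: Conclusion.* Choose $K$ with $c_4z^K/2\ge e^2$, then $\tau$ small, then $P$ large. Since $\|X_K\|\ge\kappa_-^K$ always, we obtain $\mathbb E\ln\|X_K\|^2\ge1$ for every $X_0$ of unit norm.

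The increments of $\ln\|X_t\|^2$ over consecutive blocks of $K$ rounds are thus bounded and have conditional means at least $1$. The strong law for martingale differences gives

$$\liminf_t t^{-1}\ln\|X_t\|\ge1/(2K)$$

almost surely, for every $X_0\ne0$.

For general $\Omega$, the difference of two solutions of (5) follows the homogeneous recursion. For distinct initial matrices, the events $\{\limsup_t t^{-1}\ln\|Y^t\|<1/(2K)\}$ are therefore disjoint up to null sets. At most countably many of them can have positive probability. ∎

### D. Proof of Proposition 1

Put $\ell(S)=\mathbf 1^\top S\mathbf 1$. For $S\succeq0$, we have $\ell(\mathcal CS)=\ell(S)$ and

$$\ell(\mathcal VS)\ge s_-\operatorname{tr}S\ge(s_-/N)\,\ell(S).$$

Therefore

$$\ell(\mathcal TS)\ge\bar m\big((1+s_-/N)^J-1\big)\ell(S).$$

Iterating proves the lower bound on $\chi_J$. Since $\bar Y\mathbf 1=N\omega^*$, the second term of (7) is at least

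$$\ell\big(\mathcal T(\bar Y^\top\bar Y)\big)/N\ge\bar mJs_-\|\omega^*\|^2 .$$

Finally, suppose $\chi_J\ge1$. Choose a nonzero $S\succeq0$ with $\mathcal TS=\chi_JS$. Put $S_i=(\mathcal C+\mathcal V)^i(S)$ for $0\le i<J$, and let $d>0$ be the largest diagonal entry of these matrices. Then $\mathcal V(S_i)\preceq s_+d\,\mathrm{Id}$. Using $S\preceq\mathcal TS$ and (3), we obtain

$$S_i\preceq s_+d\Big[\sum_{j<i}C^{2j}+\sum_{k\ge1}m_{2k}\sum_{j<J}C^{2(i+(k-1)J+j)}\Big].$$

Each even power of $C$ occurs once, with weight at most $1$, and the weights sum to at most $J(1+\bar m)$. Since $(C^{2j})_{nn}\ge1/N$, taking diagonal entries gives

$$d\le s_+d\big(G+J(1+\bar m)/N\big).$$

This contradicts the stated sufficient condition. ∎
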